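# WHEN A STARVED FEATURE BORROWS A PREDICTOR: TRAPS AND RECOVERY IN WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training an encoder together with a latent predictor can starve a feature that decisions require. In a diagonal model, every bound on intervention strength comes with a point of no return. Does that point survive when the encoder can mix features? We show that it survives only below a critical strength. Above that strength, almost every state recovers, and perturbing one off-diagonal entry by $\varepsilon$ rescues an unrecoverable diagonal state in time proportional to $\log(1/|\varepsilon|)$. We then classify the stable outcomes of whitened training for any number of modes and any latent width. They are exactly the lower sets of an explicit partial order on the modes. This gives the exact protection needed against exogenous nuisance, and shows that correctly directed protection can also create a trap. Finally, a state determined by past actions needs no directional protection. A logarithmically long window of actions, supplied to the predictor, makes almost every run retain that state, up to an error whose order we determine. All results concern linear models under population gradient flow.

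## 1 INTRODUCTION

A world model can predict well while omitting the state that a planner needs. Anonymous (2027) traces this failure to a feedback loop: a weakly represented mode trains its predictor slowly, and the remaining error suppresses the mode further. Their recoverability boundary shows that, for any intervention bound $U$, some states can no longer be rescued.

That analysis gives each mode its own latent coordinate and its own scalar predictor. A matrix encoder has another option. It can place the starved mode in a competitor's coordinate, where a trained predictor is already waiting. The mode then pays for the difference between the two dynamics, however poor its own predictor may be.

We ask what remains of irreversibility once this route is open. Let mode $i$ have autoregressive coefficient $\rho_i$ and innovation cost $\bar\nu_i$, net of any protection. Say that $j$ *displaces* $i$ when

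$$j\to i\quad:\Longleftrightarrow\quad \bar\nu_j+(\rho_i-\rho_j)^2<\bar\nu_i. \tag{1}$$

Ren et al. (2026) identified this kind of entry cost for two modes sharing one coordinate. A pairwise calculation leaves open whether a wide latent can settle on a mixture of modes, or whether a predictor can drift without converging. We rule out both, and show that (1) determines every outcome that occurs with positive probability.

The entry cost also suggests a remedy. A predictor that sees past actions can subtract the part of an entering mode that those actions explain. This lowers the cost for controllable modes without knowing which modes they are.

**Contributions.**

- **A critical strength for irreversibility.** With full matrices, the two-mode lock-in region is robust below an explicit strength and has measure zero above it. We find the escape time, including its leading constant.
- **All stable outcomes at every width.** Whitened training almost surely selects a set of modes closed under (1), and every closed set attracts an open set of initializations. An exact protection threshold follows.
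- **Recovery without a known direction.** For arbitrary stationary exogenous nuisance with nondegenerate innovations, action memory removes every trap that loses an action-determined state.

## 2 Related Work

**Feature competition in world models.** Anonymous (2027) analyzes coupled training for diagonal models, and treats limited width with a selection operator that is fixed in time. Ren et al. (2026) show, for two modes and one coordinate, that carrying two dynamics can protect the incumbent. The pairwise mechanism behind (1) is theirs. Our contribution is the global theory with a trained predictor and arbitrary width. Klindt et al. (2026) and Zhang et al. (2026) characterize global optima for nonlinear encoders, whereas we ask which solutions training reaches.

**Self-predictive dynamics.** Tang et al. (2023), Khetarpal et al. (2024), and Voelcker et al. (2024) study stop-gradient learning with an instantly optimal predictor. They identify optimal eigenspaces and unstable invariant subspaces. For symmetric transitions, Senge (2026, §10.37.5) reports convergence to invariant subspaces with a conserved signature. We differentiate through the target, as in LeWorldModel (Maes et al., 2026), and allow innovation costs to vary independently of the transition coefficients.

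**Subspace landscapes.** Our reduced whitened loss also arises in quantum embedding, where Ayral et al. (2026) determine its global minimizer in the commuting case. Li et al. (2022) and Shen (2026) exclude spurious minima for rank-one residual objectives without an innovation term. Our descent direction comes from the flow generated by the transition matrix. Testing stability along such ambient fields is an idea we take from Lawson & Simons (1973).

**Retaining controllable state.** Inverse-dynamics objectives protect controllable information through an additional prediction task (Efroni et al., 2022; Toso et al., 2026). Theorem 5.2 uses only the forward loss. Predictors with history are standard, and our claim concerns their effect on local minima.

## 3 PROBLEM SETUP

We use the standardized modal process

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad A=\operatorname{diag}(\rho_i),\qquad \mathbb E x_tx_t^\top=I_m,\qquad \mathbb E\xi_t\xi_t^\top=\operatorname{diag}(\nu_i),$$

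where $x_t,u_t,\xi_t$ are centered and mutually uncorrelated. The modes split into $k$ decision modes $D$ and nuisance modes $N$. Protection of strength $U\ge0$ gives the costs $\bar\nu_i=\nu_i-U\mathbf 1_{i\in D}$. Write $\Omega=\operatorname{diag}(\bar\nu_i)$. An *admissible intervention* replaces $U$ by a measurable $v(t)\in[0,U]$.

The encoder is $z_t=Wx_t$ with $W\in\mathbb R^{d\times m}$, and the prediction is $Pz_t+Gu_t$. With $G$ at its least-squares value, the protected loss is

$$\mathcal L(W,P)=\|PW-WA\|_F^2+\operatorname{tr}(W\Omega W^\top). \tag{2}$$

The encoder follows projected gradient flow at rate $\eta_E>0$, and $P$ follows gradient flow at rate $\eta_P>0$. We consider two normalizations.

- Under the **budget** $\|W\|_F=1$, mode $i$ has share $s_i=|w_i|^2$, where $w_i$ is column $i$ of $W$. For $d=m$, diagonal pairs $(W,P)$ stay diagonal and obey exactly the flow of Anonymous (2027).
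- Under **whitening**, $WW^\top=I_d$ with $1\le d<m$. The projector $\Pi=W^\top W$ describes the retained subspace. For a unit vector $\alpha$, the best linear probe of $\alpha^\top x$ has $R^2=\alpha^\top\Pi\alpha$.

A set $S$ of modes is *closed* if no mode outside $S$ displaces a mode in $S$. Arrows strictly increase $\bar\nu$, so they generate a partial order whose lower sets are the closed sets. Let ${\uparrow}j$ contain $j$ and all modes reachable from $j$, and let $\Pi_S$ be the coordinate projector onto $S$. There are *no ties* if the two sides of the inequality in (1) differ whenever $i\ne j$.

For two modes, take $D=\{1\}$, $N=\{2\}$, and

$$\Delta=\rho_1-\rho_2,\qquad a=\nu_2-\nu_1,\qquad b=a+U>0.$$

Call a diagonal budget state *locked* if $0<s_1<1$, $P_{22}=\rho_2$, and $y=(P_{11}-\rho_1)^2$ satisfies

$$y>b,\qquad \frac{\eta_P}{\eta_E}\log\frac1{s_2}<y-b-b\log\frac yb.$$

We use the following from Theorem 4.3 of Anonymous (2027) and its proof. From a locked state, $v\equiv U$ gives $s_1\to0$ and $y\downarrow y_\infty>b$. Every other admissible intervention gives, at each time, no larger $s_1$ and no smaller $y$.

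## 4 HOW MIXING CHANGES WHAT TRAINING CAN LOSE

We first keep the two-mode model and its budget, and only free the off-diagonal entries.

**Theorem 4.1** (Critical strength for irreversibility)**.** *Let $m=d=2$ under the budget normalization.*

1. *If $b>\Delta^2$ and $v\equiv U$, then almost every initial state recovers: $s_1\to1$ and $(P-\rho_1I)w_1\to0$.*
2. *Suppose $b>\Delta^2>0$ and $v\equiv U$. In any locked state, set one off-diagonal entry of $W$ or $P$ to $\varepsilon$ and renormalize $W$. For all sufficiently small $\varepsilon\ne0$ the trajectory recovers, and the last time with $s_1\le1/2$ is*
$$T_\varepsilon=\frac{(1+o(1))\log(1/|\varepsilon|)}{2\eta_E(b-\Delta^2)}.$$
3. *If $b<\Delta^2$, every locked state has a neighborhood in the full parameter space on which $s_1\to0$ under every admissible intervention.*

**Remark (when timing matters).** The critical strength $\Delta^2-a$ depends on neither the training state nor the learning rates. Below it, the diagonal theory describes a robust failure. Above it, the unrecoverable states form a null set, and a late intervention almost surely still succeeds.

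We next let several modes survive together.

**Theorem 4.2** (Classification of stable outcomes)**.** *Assume whitening and no ties. For all $\eta_E,\eta_P>0$ and almost every initialization, the flow converges, with $P-WAW^\top\to0$ and $\Pi\to\Pi_S$ for a closed set $S$ of size $d$. Conversely, every closed set of size $d$ is the limit for a nonempty open set of initializations. Mode $j$ is retained from almost every initialization if and only if*

$$|{\uparrow}j|>m-d. \tag{3}$$

**Remark (a ranking becomes a partial order).** A fixed selection operator ranks the modes and has one stable outcome. A learned predictor can leave modes incomparable. If all costs agree and the $\rho_i$ are distinct, all $\binom md$ subsets are stable. The main step of the proof is an identity that gives every critical mixture of modes a direction of negative curvature.

These traps do not depend on enforcing whitening exactly. For Gaussian $x$, every regularizer of the marginal latent distribution is a function of $WW^\top$.

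**Proposition 1** (Marginal regularizers preserve the traps)**.** *Assume no ties, let $S$ be closed with $|S|=d$, and let $\mathcal R$ be any function. Suppose $T\mapsto\operatorname{tr}(T\Omega_ST^\top)+\mathcal R(TT^\top)$ has an invertible minimizer in $\mathbb R^{d\times d}$. Then the unconstrained objective $\mathcal L(W,P)+\mathcal R(WW^\top)$ has a local minimum that encodes exactly the modes in $S$.*

**Remark.** This holds even when an omitted decision mode is strictly more predictable than every retained mode.

## 5 Recovering Decision Information from Almost Every State

For a stationary process, $\nu_i=1-\rho_i^2-\beta_i$, where $\beta_i\ge0$ is the variance contributed by the current action. With $\bar\beta_i=\beta_i+U\mathbf 1_{i\in D}$, relation (1) becomes

$$j\to i\iff\bar\beta_j-\bar\beta_i>2\rho_i(\rho_i-\rho_j). \tag{4}$$

Without actions or protection, distinct positive coefficients give a total order, and training almost surely finds the global optimum. Among such modes, actions are what create suboptimal traps.

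**Theorem 5.1** (Exact protection threshold)**.** *Assume stationarity, whitening, no ties, and $1\le k\le d<m$. Let the nuisance modes have $\beta_i=0$ and distinct coefficients in $(0,1)$, and let $\rho_*$ be the $(d-k+1)$-th largest of these. Let $D_0$ contain the decision modes that displace no other decision mode. Almost every trajectory retains all of $D$ if and only if*

$$U>U^*:=\max_{j\in D_0}\big[2\rho_*(\rho_*-\rho_j)-\beta_j\big]. \tag{5}$$

**Remark (acquiring costs more than keeping).** Take one decision mode with $\rho_1\ge0$. It belongs to the global optimum when $U$ exceeds $U_0=\rho_*^2-\rho_1^2-\beta_1$. By (4), it is acquired almost surely above $U_0+(\rho_*-\rho_1)^2$, and can be stably kept above $U_0-(\rho_*-\rho_1)^2$.

A finite threshold also exists for oscillatory or non-normal dynamics.

**Proposition 2** (General linear dynamics)**.** *Let $A=A_D\oplus A_N$ with arbitrary real blocks, and let the noise covariance be $\Omega_D\oplus\Omega_N$. Assume whitening and $d\ge k$. If*

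$$U+\lambda_{\min}(\Omega_N)-\lambda_{\max}(\Omega_D)>\min_{c\in\mathbb R}\big(\|A_D-cI\|+\|A_N-cI\|\big)^2,$$

*then almost every trajectory converges to a subspace containing the whole decision block.*

Stationarity gives $\|A\|\le1$ and $\Omega_D\preceq I$. Hence $U>5$ suffices for every such stationary system, in every dimension.

**Protection without a direction.** The interventions above require knowing $D$. We now set $U=0$ and give the predictor the window $\mathbf u_t=(u_t,\dots,u_{t-L})$:

$$\mathcal L_L(W,P)=\min_G\mathbb E\,|Wx_{t+1}-PWx_t-G\mathbf u_t|^2. \tag{6}$$

The process no longer needs linear dynamics. Let $(x_t,u_t)$ be centered and second-order stationary, with $x_t=(q_t,n_t)$, $q_t\in\mathbb R^k$, and $\mathbb Ex_tx_t^\top=I$. Suppose $(x_t,\mathbf u_t)$ has nonsingular covariance and that:

- the process $n$ is uncorrelated with the processes $q$ and $u$;
- the residual of $n_{t+1}$ after linear regression on $n_t$ has covariance at least $\nu I$, with $\nu>0$;
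- the residuals of $q_t$ and $q_{t+1}$ after linear regression on $\mathbf u_t$ each have covariance at most $\kappa I$.

**Theorem 5.2** (Action memory removes the traps)**.** *Assume whitening, $d\ge k$, and $\kappa\le\nu^3/500$. From almost every initialization, gradient flow on (6) converges to an encoder for which every direction of $q_t$ has*

$$R^2\ge\max\Big\{\frac12,\ 1-\frac{5\sqrt{k\kappa}}{\nu}\Big\}. \tag{7}$$

**Remark (a redundant input changes the outcome).** Suppose $q_{t+1}=A_Dq_t+B_Du_t$ with $A_D$ stable and invertible and with white actions. Then we may take $\kappa=\|A_D^L\|^2$, so for fixed $A_D$ a window of length $O(\log(k/(\nu\delta)))$ gives $R^2\ge1-\delta$. Once $q_t$ is encoded, past actions add nothing to its prediction. Their role is to make its entry into an occupied coordinate cheap.

## 6 Exactly Solvable Examples

These examples are exact calculations. We report no numerical experiments.

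**A perfectly predictable state can lose.** Take a noiseless decision mode with $\rho_1=0.8$, a stationary exogenous nuisance with $\rho_2=0.99$, and $d=1$. The decision encoder has zero loss, while the nuisance encoder has loss $0.0199$. Since $\Delta^2=0.0361$, the nuisance encoder is still stable. Protection removes it once $U>0.0162$.

**Correctly directed protection can create a trap.** Take five action-responsive modes with $\rho_i=i/10$ and $\nu_i=0.015\,i$. Let $D=\{1,3\}$ and $d=3$. Without protection, the arrows are

$$1\to2\to3\to4\to5.$$

Almost every run therefore selects $\{1,2,3\}$ and retains both decision modes. With $U=0.008$, the only arrows are $1\to2$ and $3\to4\to5$. Now $\{3,4,5\}$ is closed, so an open set of runs loses mode 1. That mode could enter only through nuisance mode 2, and protecting mode 3 blocks the route.

**How much memory is needed?** Both the logarithmic window and the square root in (7) are necessary.

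**Proposition 3** (Sharpness)**.** *Let $q$ be a stationary noiseless scalar mode with coefficient $\rho_1\in(0,1)$, driven by white actions, so that $\kappa=\rho_1^{2L}$.*

1. *Take $d=1$ and one exogenous nuisance mode with innovation variance $\nu$. If $\kappa\Delta^2>\nu$, an open set of runs ends with $R^2=0$. If $\kappa\Delta^2<\nu$, almost every run ends with $R^2=1$.*
2. *Take $d=2$, $\rho_1=2^{-1/2}$, and $L\ge4$. Let the nuisance be planar, with transition matrix $2^{-1/2}$ times a quarter turn and innovation covariance $I/2$. Almost every run ends with $1-R^2\ge\sqrt\kappa/2$.*

In the first example of this section, two past actions remove the trap and one does not.

## 7 Conclusion

When an encoder can mix features, a starved mode can use its competitor's predictor. The cost of doing so sets a finite strength above which lock-in has measure zero, and it defines a partial order that lists every stable whitened representation. Action memory reduces the same cost for controllable state, without labels or an auxiliary loss.

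Our encoders and predictors are linear, and we do not treat ties or sampling noise. The budget result covers two modes. The memory guarantee does not protect decision-relevant variables that actions fail to determine, and we do not claim that its dependence on $k$ and $\nu$ is optimal.

# 8 Proofs and Additional Theory

### 8.1 Convergence and saddle avoidance

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. All other critical points are *second-order critical*. We use two standard facts.

- A precompact trajectory of a real-analytic Riemannian gradient flow converges to a critical point (Łojasiewicz, 1984).
- For a smooth gradient flow defined for all positive times, the initial states that converge to strict saddles form a null set (Bah et al., 2022).

Our flows exist for all time, because $W$ is bounded and $\dot P$ is affine in $P$. Under whitening, the losses have compact sublevel sets. Every whitened trajectory therefore converges, and almost every limit is second-order critical.

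The whitened results also hold when $G$ is trained and the action input has nonsingular covariance. In that case the loss gains a positive definite quadratic in $G-G_{\rm opt}(W,P)$, which preserves compactness of sublevel sets and the types of the critical points.

### 8.2 The two-mode dichotomy

**Proof of Theorem 4.1.** Subtract $\rho_2I$ from $A$ and $P$, and subtract $\nu_2$ from both costs. Thus $\rho_1=\Delta$ and $\rho_2=0$. Nonzero columns of $W$ stay nonzero. Put $\hat w_i=w_i/|w_i|$ and $e_i=(P-\rho_iI)\hat w_i$. For $v\equiv U$,

$$\mathcal L=s_1|e_1|^2+s_2|e_2|^2-bs_1,$$

$$\dot w_1=-2\eta_Eg,\qquad \dot w_2=-2\eta_E(P^\top P-\mathcal LI)w_2,\qquad \dot P=-2\eta_PY,$$

where

$$g=\sqrt{s_1}\big[(P-\Delta I)^\top e_1-(b+\mathcal L)\hat w_1\big],\qquad Y=s_1e_1\hat w_1^\top+s_2e_2\hat w_2^\top.$$

Under any intervention, $\hat w_i$ moves down the spherical gradient of $|e_i|^2$. Hence, almost everywhere and for $\{i,j\}=\{1,2\}$,

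$$\frac d{dt}|e_i|\le2\eta_P\big(s_j|e_j|-s_i|e_i|\big),\qquad \frac d{dt}\log\frac{s_1}{s_2}=4\eta_E\big(a+v+|e_2|^2-|e_1|^2\big). \tag{8}$$

*Part 1.* If $\mathcal L(t_0)<0$, then $\dot s_2\le4\eta_E\mathcal L(t_0)s_2$ from then on, so $s_2\to0$ exponentially. Since $s_2|e_2|^2$ is bounded, $s_2|e_2|\to0$, and (8) gives $e_1\to0$. Thus negative loss forces recovery.

It remains to treat trajectories that stay in $\mathcal K=\{0\le\mathcal L\le\mathcal L(0)\}$. This set is unbounded in $P$, so we prove a gradient inequality that is uniform on it. Put $\gamma=|g|+\|Y\|_F$.

We claim that $s_1\le C\gamma$ on $\mathcal K$. Otherwise there is a sequence with $\gamma/s_1\to0$ and $b+\mathcal L\to h\ge b$. Along it,

$$(P-\Delta I)^\top e_1=h\hat w_1+o(1),\qquad\text{and so}\qquad |e_1|^2\to h. \tag{9}$$

Set $c=-\langle Pw_2,e_1\rangle/(s_1|e_1|^2)$. Then $\hat w_1-cw_2=Y^\top e_1/(s_1|e_1|^2)=o(1)$. Pairing (9) with $cw_2$ gives

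$$h+o(1)=c\langle Pw_2,e_1\rangle-\Delta\langle cw_2,e_1\rangle\le|\Delta|\sqrt h+o(1),$$

because the first term is nonpositive. This contradicts $h>\Delta^2$.

For small $\gamma$ we now have $s_2\ge1/2$. The identity $\langle w_1,g\rangle=s_1(|e_1|^2-b-\mathcal L)$ gives $s_1|e_1|^2=O(\gamma)$. Hence $s_1|e_1|=O(\gamma)$ and $s_2|e_2|\le\|Y\|_F+s_1|e_1|=O(\gamma)$. The same identity yields

$$s_2\mathcal L=s_2|e_2|^2+\langle w_1,g\rangle=O(\gamma^{3/2}).$$

Since $\mathcal L$ is bounded, it follows that $\mathcal L^{2/3}\le C'\|\operatorname{grad}\mathcal L\|$ on all of $\mathcal K$.

Consequently $-\frac d{dt}\mathcal L^{1/3}$ dominates a fixed multiple of the speed while $\mathcal L>0$. A trajectory that remains at $\mathcal L=0$ is stationary. Every trajectory in $\mathcal K$ therefore has finite length and converges to a critical point, where $w_1=0$ and $Pw_2=0$. At that point, the curve $W=(\sin\phi\,w_2,\cos\phi\,w_2)$ has loss $(\Delta^2-b)\sin^2\phi$. The limit is a strict saddle, so these trajectories start in a null set.

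*Part 2.* Let $X(t)$ be the locked trajectory, with $W=\operatorname{diag}(c_1,c_2)$ and $P=\operatorname{diag}(\Delta+e,0)$. It converges to a point $X_*$ with $c_1=0$ and $\mathcal L=0$. Along it, $\mathcal L\ge0$ and $e^2>b>\Delta^2$. The linearized off-diagonal equations are

$$\begin{aligned}
\dot P_{21}&=2\eta_P[-c_1^2P_{21}+c_1\Delta W_{21}],\\
\dot W_{21}&=2\eta_E[(b+\mathcal L-\Delta^2)W_{21}+c_1\Delta P_{21}-c_1eP_{12}],\\
\dot P_{12}&=2\eta_P[-c_2^2P_{12}-c_1eW_{21}-c_2(\Delta+e)W_{12}],\\
\dot W_{12}&=2\eta_E[(\mathcal L-(\Delta+e)^2)W_{12}-c_2(\Delta+e)P_{12}].
\end{aligned}$$

The couplings form a path, and each has a constant nonzero sign that agrees in both directions. Changing the signs of variables makes all couplings positive. A solution starting on a positive coordinate axis is then strictly positive for $t>0$. It satisfies $\dot W_{21}\ge\lambda W_{21}$, where $\lambda=2\eta_E(b-\Delta^2)$. The linearized perturbation thus grows at least at rate $\lambda$.

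Near $X_*$, use the entries other than $W_{22}$ as coordinates, each divided by the square root of its learning rate. In the original entries, the quadratic part of the loss is

$$(y_\infty-b)W_{11}^2+(\Delta^2-b)W_{21}^2+\big((\Delta+e_\infty)W_{12}\pm P_{12}\big)^2+P_{22}^2.$$

The Jacobian $J$ of the flow at $X_*$ is symmetric in these coordinates. Its only positive eigenvalue is $\lambda$, and that eigenvalue is simple. Split vectors as $z=z_++z_-$ accordingly. Choose $K\ge1$ so that the quadratic part is strictly negative at nonzero points of the cone $\mathcal C=\{|z_+|\ge K|z_-|\}$.

Fix $0<\zeta<\lambda/(2K+2)$. In a sufficiently small ball of radius $2\delta$ about $X_*$, both linearized solutions and differences of trajectories satisfy $\dot z=(J+E(t))z$ with $\|E\|\le\zeta$. Thus

$$\Big|\tfrac d{dt}|z_+|-\lambda|z_+|\Big|\le\zeta|z|,\qquad \tfrac d{dt}|z_-|\le\zeta|z|.$$

The cone is forward invariant, and inside it $\log|z_+|$ grows at a rate in $[\lambda-2\zeta,\lambda+2\zeta]$. A solution that never enters its interior grows at rate at most $(K+1)\zeta<\lambda$.

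The linearized perturbation therefore lies in the interior of $\mathcal C$ at some fixed time, after which $X(t)$ stays within $\delta$ of $X_*$. By differentiability in the initial state, the true difference also lies in $\mathcal C$ at that time, with size of order $|\varepsilon|$. It reaches size $\delta$ at a time between $\log(1/|\varepsilon|)/(\lambda+2\zeta)-O(1)$ and $\log(1/|\varepsilon|)/(\lambda-2\zeta)+O(1)$.

At that time $X(t)=X_*+o(1)$. For small $\delta$, the perturbed state then has $s_1<1/2$ and $\mathcal L\le-c_0\delta^2$ for some $c_0>0$. By Part 1 it recovers, and $s_1$ stays above $1/2$ after a further time bounded independently of $\varepsilon$. Letting $\zeta\to0$ proves the formula.

*Part 3.* Choose $\delta>0$ with $\min\{y_\infty,\Delta^2\}>b+3\delta$. Suppose that at some time

$$\sigma_{\min}(P-\Delta I)^2>b+3\delta,\qquad \|P-\Delta I\|<K,\qquad s_1/s_2<\zeta,\qquad |e_2|<\zeta. \tag{10}$$

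Consider the subsequent interval on which $\sigma_{\min}(P-\Delta I)^2\ge b+2\delta$, $\|P-\Delta I\|\le K+1$, and $|e_2|^2\le\delta$. On it, (8) makes $s_1/s_2$ decay at rate at least $4\eta_E\delta$. Hence $\int s_1|e_1|=O(\zeta)$. The first inequality in (8) then gives $\sup|e_2|+\int|e_2|=O(\zeta)$, so $\int\|\dot P\|=O(\zeta)$.

The constants do not depend on $v$. For small $\zeta$ the interval never ends, and $s_1\to0$.

For a suitable $K$, the comparison quoted in Section 3 shows that all admissible trajectories from the locked state satisfy (10) at one common time, with a uniform margin. Grönwall's inequality extends this to a neighborhood of the initial state, uniformly in $v$. □

### 8.3 Classification under whitening

**Proof of Theorem 4.2.** Completing the square gives

$$\mathcal L=\|P-WAW^\top\|_F^2+f(\Pi),\qquad f(\Pi)=\operatorname{tr}\big(\Pi(A^2+\Omega)\big)-\operatorname{tr}(\Pi A\Pi A).$$

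At a critical point, $P=WAW^\top$ and $\Pi$ is critical for $f$ on the Grassmannian. Negative curvature of $f$ lifts to $\mathcal L$ by keeping $P=WAW^\top$.

Let $\Gamma=A^2+\Omega-2A\Pi A$, so that $f(\Pi+E)-f(\Pi)=\operatorname{tr}(E\Gamma)-\operatorname{tr}(EAEA)$. In an orthonormal basis adapted to $\Pi$, write

$$A=\begin{pmatrix}A_1&C^\top\\C&A_2\end{pmatrix},\qquad E=\begin{pmatrix}-Z^\top Z&Z^\top\\Z&ZZ^\top\end{pmatrix}+O(\|Z\|^3),$$

where $\Pi+E$ projects onto the graph of $Z$. Criticality means that $\Gamma=\Gamma_1\oplus\Gamma_2$. The second-order term of $f$ is then

$$Q(Z)=\langle Z,\ \Gamma_2Z-Z\Gamma_1-2A_2ZA_1\rangle-2\operatorname{tr}\big((Z^\top C)^2\big). \tag{11}$$

Since $\Omega$ commutes with $A$, we have $\Gamma A-A\Gamma=2(A^2\Pi A-A\Pi A^2)$. The lower-left block of this identity is

$$\Gamma_2C-C\Gamma_1=2A_2CA_1-2CC^\top C.$$

Taking $Z=C$ in (11) gives

$$Q(C)=-4\|C^\top C\|_F^2. \tag{12}$$

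Every critical point with $C\ne0$ is therefore a strict saddle.

If $C=0$, then $\Pi$ commutes with $A$ and $\Gamma$, and hence with $\Omega$. The absence of ties makes the pairs $(\rho_i,\bar\nu_i)$ distinct, so $\Pi=\Pi_S$ for some $S$. Each $\Pi_S$ is critical, and there (11) reads

$$Q(Z)=\sum_{i\in S,\ j\notin S}\big[\bar\nu_j-\bar\nu_i+(\rho_i-\rho_j)^2\big]Z_{ji}^2. \tag{13}$$

This form is positive definite if $S$ is closed, and has a negative direction otherwise. Section 8.1 proves the first claim.

For closed $S$, choose a small closed ball about $\Pi_S$ that contains no other critical point and has $f>f(\Pi_S)+\delta$ on its boundary, for some $\delta>0$. The states with $\Pi$ inside the ball and $\mathcal L<f(\Pi_S)+\delta$ form a nonempty open invariant set. Every trajectory in it has $\Pi\to\Pi_S$.

Finally, a closed set that omits $j$ omits all of ${\uparrow}j$, which forces $|{\uparrow}j|\le m-d$. Conversely, the complement of ${\uparrow}j$ is closed. If it has at least $d$ elements, its $d$ cheapest elements form a closed set omitting $j$. This proves (3). □

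**Proof of Proposition 1.** Let $T_0$ be the minimizer. Right multiplication by an orthogonal matrix preserves the regularizer. Stationarity along these rotations shows that $T_0^\top T_0$ commutes with $\Omega_S$. After a rotation commuting with $\Omega_S$, we may assume that $T_0^\top T_0$ is diagonal.

Order $S$ first. Every encoder near $[T_0,0]$ has the form $W=TW_Z$, where $W_Z=(I+Z^\top Z)^{-1/2}[I,Z^\top]$ and $(T,Z)$ is near $(T_0,0)$. Then $WW^\top=TT^\top$ and

$$\min_P\mathcal L=\operatorname{tr}(T^\top T\,\Sigma_Z),\qquad \Sigma_Z=W_Z(A^2+\Omega)W_Z^\top-(W_ZAW_Z^\top)^2.$$

Expansion gives $\Sigma_Z-\Omega_S=O(\|Z\|^2)$. Up to $O(\|Z\|^4)$, its $i$-th diagonal entry is the sum over $j$ in (13). Hence $\operatorname{tr}(T^\top T(\Sigma_Z-\Omega_S))\ge c\|Z\|_F^2$ near $(T_0,0)$ for some $c>0$. The remaining part of the objective is minimized by $T_0$. □

### 8.4 The protection threshold

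**Proof of Theorem 5.1.** By (4), each nuisance mode displaces every nuisance mode with a smaller coefficient. Let $n_*$ have coefficient $\rho_*$. Exactly $m-d-1$ nuisance modes have smaller coefficients. Condition (5) says that every $j\in D_0$ displaces $n_*$.

Suppose (5) holds. Every decision mode reaches $D_0$, and therefore reaches $n_*$ and those $m-d-1$ modes. Thus (3) holds throughout $D$.

Conversely, suppose (3) holds throughout $D$, and fix $j\in D_0$. Let $j'$ be a decision mode of largest cost in ${\uparrow}j$. All other elements of ${\uparrow}j'$ are nuisance modes, and there are at least $m-d$ of them. So $j$ reaches a nuisance mode with coefficient at least $\rho_*$.

The first arrow on that path leads to a nuisance mode $n$, because $j\in D_0$. Costs increase along the path, so $\rho_n\ge\rho_*$. The convex function $\rho\mapsto2\rho(\rho-\rho_j)-\beta_j-U$ is nonpositive at $0$ and negative at $\rho_n$. It is therefore negative at $\rho_*$, which proves (5). □

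### 8.5 General dynamics and action memory

Both remaining guarantees concern a whitened loss $\mathcal L=\mathbb E|r|^2$, where $r=W\tilde x'-PW\tilde x$. The decision parts of $(\tilde x,\tilde x')$ are uncorrelated with the nuisance parts. Write $W=[W_D,W_N]$, $M=W_DW_D^\top$, and $r=r_D+r_N$. Then $\Sigma:=\mathbb Err^\top=\Sigma_D+\Sigma_N$.

**Lemma 1.** *At a second-order critical point,*

$$\mathbb E[r\tilde x^\top]W^\top=0,\qquad \mathbb E[r\tilde x'^\top]-P^\top\mathbb E[r\tilde x^\top]=\Sigma W, \tag{14}$$

$$\operatorname{tr}\Sigma_D=\operatorname{tr}(\Sigma M), \tag{15}$$

$$\operatorname{tr}(V^\top\Sigma V)\le\mathbb E|V\tilde x'-PV\tilde x|^2\quad\text{whenever }VW^\top=0. \tag{16}$$

**Proof.** The first equation is stationarity in $P$. Stationarity in $W$ gives the second with a multiplier $\Lambda$ in place of $\Sigma$. Multiplying by $W^\top$ identifies $\Lambda=\Sigma$. Pairing its decision block with $W_D$ gives (15).

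For (16), fix $P$ and follow $(I+t^2VV^\top)^{-1/2}(W+tV)$. The coefficient of $t^2$ in the loss is the right side of (16) minus the left side. □

**Proof of Proposition 2.** Shift $A$ and $P$ by the minimizing $cI$, which leaves the flow unchanged. Write the hypothesis as $b>\chi^2$, where $\chi=\|A_D\|+\|A_N\|$.

Under whitening, $-U\|W_D\|_F^2=U\|W_N\|_F^2-Ud$. Protection is therefore equivalent to replacing $\Omega_N$ by $\Omega_N+UI$. Lemma 1 applies with $\tilde x=x_t$ and $\tilde x'=Ax_t+\xi_t$, and gives $P=WAW^\top$.

Put $Z=W_N^\top W_D$ and $R_D=W_DA_D-PW_D$. Equation (15) says that $\operatorname{tr}(\Sigma_DW_NW_N^\top)=\operatorname{tr}(\Sigma_NM)$. Since $\Sigma_D=R_DR_D^\top+W_D\Omega_DW_D^\top$ and $\Sigma_N\succeq W_N(\Omega_N+UI)W_N^\top$, we obtain $b\|Z\|_F^2\le\|W_N^\top R_D\|_F^2$. However,

$$W_N^\top R_D=ZA_D(I-W_D^\top W_D)-W_N^\top W_NA_NZ$$

has Frobenius norm at most $\chi\|Z\|_F$. Thus $Z=0$ and $M(I-M)=0$. Every singular value of $W_D$ is $0$ or $1$.

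Suppose a unit vector $\alpha$ lies in $\ker W_D$. Since $d\ge k$, there is a unit vector $\omega\in\ker W_D^\top$, and $|P\omega|\le\|A_N\|$. Applying (16) with $V=[\omega\alpha^\top,0]$ gives $\lambda_{\min}(\Omega_N)+U\le\chi^2+\lambda_{\max}(\Omega_D)$, a contradiction. Hence $W_D^\top W_D=I_k$. □

**Proof of Theorem 5.2.** Let $\tilde q,\tilde q'$ be the residuals of $q_t,q_{t+1}$ on $\mathbf u_t$. Then (6) has the form above, with $\tilde x=(\tilde q,n_t)$ and $\tilde x'=(\tilde q',n_{t+1})$. The covariance of $\tilde x$ is nonsingular, so Section 8.1 applies. It suffices to prove (7) at a second-order critical point.

By (14) and the hypotheses,

$$\Sigma+P\operatorname{Cov}(W\tilde x)P^\top=\operatorname{Cov}(W\tilde x')\preceq\kappa M+I-M\preceq I.$$

Also $\operatorname{Cov}(W\tilde x)\succeq I-M$. The nuisance innovation is uncorrelated with the other terms of $r$, so $\Sigma\succeq\nu(I-M)$.

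Take any of the $k$ singular pairs of $W_D$, so that $W_D\alpha=\sqrt\mu\,\omega$ and $W_D^\top\omega=\sqrt\mu\,\alpha$ for unit vectors $\alpha,\omega$. The smallest $\mu$ is the worst decision $R^2$. With $\lambda=\omega^\top\Sigma\omega$, the preceding bounds give

$$\nu(1-\mu)\le\lambda\le\min\{1,\kappa+1-\mu\},\qquad(1-\mu)|P\omega|^2\le1. \tag{17}$$

Pair the decision block of (14) with $\omega$ and $\alpha$. By Cauchy–Schwarz,

$$\sqrt\mu\,\lambda=\mathbb E[(\omega^\top r_D)(\alpha^\top\tilde q')]-\mathbb E[((P\omega)^\top r_D)(\alpha^\top\tilde q)]\le\sqrt{\kappa\|\Sigma_D\|}\,(1+|P\omega|).$$

Combining this with (17) yields

$$\mu\lambda^2(1-\mu)\le4\kappa\|\Sigma_D\|. \tag{18}$$

*No direction is weakly represented.* Suppose $\mu\le1/2$. The vector $\psi=W_N^\top\omega/\sqrt{1-\mu}$ has unit length and satisfies $W_N\psi=\sqrt{1-\mu}\,\omega$. Hence the unit vector $y=(\sqrt{1-\mu}\,\alpha,-\sqrt\mu\,\psi)$ lies in $\ker W$. Both $y^\top\tilde x$ and $y^\top\tilde x'$ have variance at most $\kappa+\mu$. Applying (16) with $V=\omega y^\top$ gives

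$$\lambda\le(1+\sqrt2)^2(\kappa+\mu)\le6(\kappa+\mu).$$

Since $\|\Sigma_D\|\le1$, (18) gives $\mu\lambda^2\le8\kappa$. Therefore $\lambda^3\le54\kappa$. But $\lambda\ge\nu/2$, so $\nu^3\le432\kappa$, contrary to the hypothesis. Every $\mu$ thus exceeds $1/2$.

*The remaining error is small.* Let $\sigma$ be the largest value of $\mu\lambda$ among the $k$ pairs. By (15), $\|\Sigma_D\|\le k\sigma$. If $\sigma>0$, then (18) at the maximizing pair gives $\lambda(1-\mu)\le4k\kappa$. At that pair, (17) gives $\lambda^2\le\kappa+4k\kappa\le5k\kappa$. Hence $\sigma\le\sqrt{5k\kappa}$ in all cases. For every pair,

$$\tfrac12\nu(1-\mu)\le\mu\lambda\le\sqrt{5k\kappa},$$

which proves (7). □

### 8.6 Sharpness

**Proof of Proposition 3.** In both cases $m=d+1$. Let $y$ be a unit normal to the retained subspace, and put $\epsilon=y_1^2=1-R^2$. Here $\tilde q'=\rho_1\tilde q$, and $K=\operatorname{Cov}(\tilde x)=\operatorname{diag}(\kappa,1,\dots,1)$. The row space of $WK^{1/2}$ has normal $K^{-1/2}y$, so

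$$\min_P\mathcal L_L=\frac{|Ay|^2-(y^\top Ay)^2}{y^\top K^{-1}y}+\operatorname{tr}\Omega-y^\top\Omega y.$$

In the first case this equals

$$F(\epsilon)=\frac{\kappa\Delta^2\epsilon(1-\epsilon)}{\kappa+(1-\kappa)\epsilon}+\nu\epsilon.$$

The function is concave, and $F'(1)=\nu-\kappa\Delta^2$. If $F'(1)<0$, the nuisance subspace is a nondegenerate local minimum. It has an open basin by the argument of Section 8.3. If $F'(1)>0$, then $F'>0$ throughout, and only $\epsilon=0$ is second-order critical.

In the second case,

$$2F(\epsilon)=\frac{\kappa(1-\epsilon^2)}{\kappa+(1-\kappa)\epsilon}+1+\epsilon,\qquad 2F'(\epsilon)\le1-\frac{\kappa(1-\kappa)(1-\epsilon^2)}{(\kappa+\epsilon)^2}.$$

For $\kappa\le1/16$, this derivative is negative on $[0,\sqrt\kappa/2]$. No point with $0<\epsilon\le\sqrt\kappa/2$ is critical, and critical points with $\epsilon=y_1^2=0$ are strict saddles. Section 8.1 completes the proof. □
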